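# The Embedding Dimension of Contrastive Counterfactual Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

A central difficulty in imputing counterfactual outcomes is deciding which individuals are similar. The COCOA method of Aloui, Dong, Le and Tarokh learns an embedding from pairs that are labeled positive when their outcomes differ by at most $\epsilon$. We ask how many dimensions this embedding needs. Outcomes are scalars, and under additive Gaussian noise one dimension suffices. For arbitrary outcome distributions, suppose an inner-product classifier must match the Bayes classifier on every pair whose label probability is at least $\gamma$ away from $1/2$. We prove that the worst-case dimension is $2^{\Theta(1/\gamma)}$: bounded independently of the population size, but exponential in the inverse margin. For $n$ individuals, we determine the logarithm of the dimension up to constant factors. In contrast, excess risk $\gamma$ takes $\Theta(1/\gamma)$ dimensions, and one coordinate preserves the Bayes classifier's sharp guarantee for imputing medians.

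## 1 Introduction

Imputation methods for Conditional Average Treatment Effect (CATE) estimation depend on the neighbors from which they borrow outcomes. Aloui et al. (2025) choose these neighbors by contrastive learning. Their method, COCOA, trains a classifier to predict whether two individuals in the same treatment group have outcomes within $\epsilon$. Their ablations select neighbors by a ball in a learned embedding, and they display embeddings of dimension 2, 4, 6 and 8. We ask what dimension is needed to represent the classifier that this training aims at, even with unlimited data and arbitrary encoders.

Since the labels compare two real numbers, a line might seem sufficient. But an individual has a *distribution* of outcomes. For a concrete example, take $\epsilon=1$ and two types of individuals, with outcomes uniform on $\{0,2,4\}$ and on $\{1,3,5\}$. A pair of the same type is positive with probability $1/3$. A pair of different types is positive with probability $5/9$. The best classifier therefore declares two individuals similar exactly when their distributions differ.

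The idea behind our lower bound is that *a low-dimensional embedding of a large population must give an almost zero score to pairs whose label depends on how ties are broken*. We arrange exponentially many such pairs around a diagonal of scores bounded away from zero, which forces a large rank. Section 3 states the main result. Section 4 gives a matching construction and the lower bound, and Section 5 draws consequences for COCOA.

**Related Works.** Pairs with close responses were used for linear dimension reduction by Li et al. (2005). Dimension requirements of embeddings have been studied for retrieval (Weller et al., 2025; Bangachev et al., 2026) and for triplet constraints (Arvanitakis et al., 2026). In those works the constraints can be chosen freely. Here they all come from one noisy scalar outcome.

Mathematically, our dimension is the sign-rank of a partial matrix (Alon et al., 1985; Forster, 2002). The closest upper bounds are those of Hatami et al. (2022) for Boolean combinations of equality tests, and of Göös et al. (2025) for Hamming distance. We borrow their device of letting one term dominate a sum. Our diagonal is an approximate version of the identity submatrix that Göös et al. use to bound support-rank, where zeros are prescribed exactly.

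For problems with a gap, Hatami et al. (2023) and Frick et al. (2026) prove topological lower bounds, which are at most linear in their distance parameter. Matrices with sign-rank superpolynomial in the logarithm of their size are known (Bun and Juvekar, 2026). By the second bound of Proposition 4.1, these can yield only polynomial bounds in $1/\gamma$ here. Our argument instead combines Forster's normalization with a pigeonhole argument on a doubly exponential population.

## 2 Theoretical Background

Fix a treatment $t$, and let $P_x$ be the law of the potential outcome $Y_t$ given $X=x$. Under positivity and unconfoundedness, this is the law of the observed outcome given $X=x$ and $T=t$. Every finite list of laws arises in this way, even in a randomized trial.

**Definition 2.1 (Similarity).** For independent $Y\sim P$ and $Y'\sim Q$, let
$$s(P,Q)=\mathbb P(|Y-Y'|\le\epsilon).$$

COCOA labels a pair with covariates $x,x'$ positive with probability $s(P_x,P_{x'})$. The Bayes classifier is $g^*(x,x')=\mathbb 1\{s(P_x,P_{x'})>1/2\}$.

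**Definition 2.2 (Faithful Embedding).** Let $0<\gamma<1/2$. Vectors $u_i,v_i\in\mathbb R^r$ are *$\gamma$-faithful* for laws $P_1,\dots,P_n$ if, for all $i\ne j$,
$$|s(P_i,P_j)-\tfrac12|\ge\gamma\quad\Longrightarrow\quad \big(s(P_i,P_j)-\tfrac12\big)\langle u_i,v_j\rangle>0 .$$
Let $D(n,\gamma)$ be the least $r$ for which every list of $n$ laws has such vectors, and let $D(\gamma)=\sup_nD(n,\gamma)$.

**Remark 2.3.** A ball classifier $\mathbb 1\{\|\phi_i-\phi_j\|\le R\}$ in $\mathbb R^d$ is a special case with $r=d+2$. Enlarge $R$ slightly to remove ties, and write
$$R^2-\|\phi_i-\phi_j\|^2=\big\langle(2\phi_i,\,R^2-\|\phi_i\|^2,\,1),\ (\phi_j,\,1,\,-\|\phi_j\|^2)\big\rangle .$$
Cosine thresholds and bilinear scores are also covered. An unrestricted network that reads both individuals jointly is not.

Throughout, $c$, $C$ and $\gamma_0$ denote positive absolute constants, whose values may change between uses.

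## 3 Understanding the Dimension of Neighbor Selection

Aloui et al. analyze the model $Y=f(X,T)+\eta$, with independent Gaussian noise $\eta$. There $s(P_x,P_{x'})$ decreases in $|f(x,t)-f(x',t)|$, so $g^*$ thresholds a distance on the line. Our main result describes what happens without this assumption.

**Proposition 3.1 (Optimal Dimension).** For $0<\gamma\le1/16$,
$$\tfrac13\,e^{1/(1024\gamma)}\ \le\ D(\gamma)\ \le\ 2^{8/\gamma+4}.$$
Moreover, uniformly over $\gamma\le\gamma_0$ and $n\ge1/\gamma$,
$$\log D(n,\gamma)=\Theta\bigg(\min\Big\{\underbrace{\frac1\gamma}_{\text{(I)}},\ \underbrace{\log\frac{\log n}{\gamma}}_{\text{(II)}}\Big\}\bigg).$$

**Interpretation.** Term (II) governs moderate populations, where the dimension lies between two fixed powers of $\gamma^{-1}\log n$. This growth continues until $n$ is doubly exponential in $1/\gamma$. Term (I) then takes over. Hence a single dimension suffices for all populations, but no dimension polynomial in $1/\gamma$ does.

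## 4 Neighbor Selection from Conditional Quantiles

### 4.1 Algorithm

**Overview.** We summarize each law by $m$ quantiles. The similarity of two summaries depends only on how their sorted lists interleave. The embedding has one coordinate per interleaving, and the correct interleaving dominates the inner product.

**Encoders.** Let $q_i(P)$ be the lower quantile of $P$ at level $(i-\frac12)/m$. Given a finite population, choose $\zeta>0$ so that no distance $|q_i(P)-q_j(Q)|$ lies in $(\epsilon,\epsilon+\zeta]$. Put $w_i^\pm(P)=q_i(P)\pm(\epsilon+\zeta)$.

Let $\Lambda$ be the set of nondecreasing sequences in $\{0,\dots,m\}^m$. For $\pi=(\alpha,\beta)\in\Lambda^2$, define
$$A_\pi(P)=\sum_{i=1}^m\big(\alpha_iw_i^+(P)+\beta_iw_i^-(P)\big),\qquad B_\pi(Q)=\sum_{i=1}^m\Big(\sum_{j\le\alpha_i}q_j(Q)+\sum_{j\le\beta_i}q_j(Q)\Big).$$
Set $\sigma_\pi=1$ if $\sum_i(\alpha_i-\beta_i)>m^2/2$, and $\sigma_\pi=-1$ otherwise. For a large $K$ depending on the population, the encoders are
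$$u(P)=\big(\sigma_\pi e^{KA_\pi(P)}\big)_{\pi\in\Lambda^2},\qquad v(Q)=\big(e^{-KB_\pi(Q)}\big)_{\pi\in\Lambda^2}.\tag{1}$$

### 4.2 Theoretical Analysis

**Proposition 4.1 (Upper Bounds).** For $n\ge2$ and $0<\gamma<1/2$,
$$D(n,\gamma)\le\min\big\{2^{8/\gamma+4},\ C\gamma^{-2}\log^3(n/\gamma)\big\}.$$
The first bound is achieved by (1) with $m=\lfloor2/\gamma\rfloor+1$.

The next result shows that the exponential size of (1) is necessary.

**Proposition 4.2 (Lower Bound).** For $n\ge2$ and $\gamma\le\gamma_0$,
$$D(n,\gamma)\ge c\min\{e^{c/\gamma},\ \gamma^2\log n\}.$$
The bound holds even if all laws are restricted to either one of these classes:

1. laws supported on $[0,2\epsilon]$;
2. finite mixtures of translates of any fixed law $\rho$ on $[-\epsilon/2,\epsilon/2]$, which may have a smooth density.

**Remark 4.3.** The hard laws have $k$ movable components. A tie in one component changes $s$ by order $k^{-2}$, so using single ties would give only the exponent $\gamma^{-1/2}$. To reach $1/\gamma$, we make every off-diagonal pair tie in a constant fraction of the components.

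**Remark 4.4.** Neither bounded outcomes nor smooth densities remove the obstruction, but bounded range and bounded density together do. Suppose all laws lie in one interval of length $W$ and have densities at most $B$. Then $\psi_P(y)=P([y-\epsilon,y+\epsilon])$ is $B$-Lipschitz. Split the interval into $\lceil BW/\gamma\rceil$ equal pieces $I$, with midpoints $y_I$. The vectors $(\psi_P(y_I)-\frac12)_I$ and $(Q(I))_I$ have inner product within $\gamma/2$ of $s(P,Q)-\frac12$, so they are faithful.

## 5 Consequences for COCOA

**Average Accuracy.** Training controls an average over pairs. For independent covariates $X,X'$ from one treatment group, the excess classification risk of $g$ is
$$\mathbb E\big[\,|2s(P_X,P_{X'})-1|\ \mathbb 1\{g(X,X')\ne g^*(X,X')\}\big].$$
Let $D_{\rm avg}(\gamma)$ be the least $r$ such that every joint law of $(X,Y)$ admits a classifier $\mathbb 1\{\langle u(x),v(x')\rangle>0\}$ in dimension $r$ with excess risk at most $\gamma$.

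**Proposition 5.1 (Excess Risk).** For $\gamma\le\gamma_0$, we have $c/\gamma\le D_{\rm avg}(\gamma)\le8/\gamma+1$.

A nearly optimal classification loss can thus require exponentially fewer dimensions than correct neighbor lists.

**Shared Encoders.** The bound independent of $n$ fails for ball classifiers. This follows by applying the geometry of complete bipartite graphs (Maehara, 1991) to our opening example.

**Proposition 5.2 (Ball Classifiers).** Take $h$ individuals with outcomes uniform on $\{0,2\epsilon,4\epsilon\}$ and $h$ with outcomes uniform on $\{\epsilon,3\epsilon,5\epsilon\}$. All pairs have margin at least $1/18$. A ball classifier that agrees with $g^*$ on all distinct pairs needs dimension at least $h-1$.

**Imputation.** Neighbors are selected in order to impute outcomes, and this needs much less.

**Proposition 5.3 (Median Guarantee).** If $s(P,Q)>1/2$, every median of $P$ is within $3\epsilon$ of every median of $Q$. The constant 3 is optimal, and no such bound holds for means.

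Since $s$ is linear in $Q$, this applies to any mixture of the laws of an individual's Bayes neighbors. Now let $\phi(x)$ be a median of $P_x$, and use a ball of radius $3\epsilon$ on the line. The ball contains every Bayes neighbor of $x$. Any mixture of the laws it selects also has a median within $3\epsilon$ of $\phi(x)$. One coordinate therefore gives the same worst-case guarantee for median imputation as $g^*$.

## 6 Conclusion

For noisy scalar outcomes, reproducing COCOA's ideal neighbors at margin $\gamma$ takes $2^{\Theta(1/\gamma)}$ dimensions in the worst case. Excess risk $\gamma$ takes $\Theta(1/\gamma)$ dimensions, and the median guarantee takes one. These results concern representation, and do not address training or sampling error. We have not determined the constant in the exponent, or the optimal dimension of ball classifiers under excess risk.

# Supplementary Material

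## A Proofs of the Theoretical Results

We rescale outcomes so that $\epsilon=1$.

### A.1 Proof of Proposition 4.1

Let $P^m$ be uniform on the list $q_1(P),\dots,q_m(P)$. Its distribution function is within $1/(2m)$ of that of $P$, so interval probabilities differ by at most $1/m$. Replacing one law at a time gives
$$|s(P,Q)-s(P^m,Q^m)|\le2/m.\tag{2}$$
Write $w_i^\pm=w_i^\pm(P)$, $q_j=q_j(Q)$ and $\lambda_i^\pm=\#\{j:q_j<w_i^\pm\}$. Then $\lambda^\pm\in\Lambda$. By the choice of $\zeta$, no $q_j$ equals any $w_i^\pm$, and
$$m^2s(P^m,Q^m)=\sum_i(\lambda_i^+-\lambda_i^-).\tag{3}$$

*First bound.* We have
$$A_\pi(P)-B_\pi(Q)=\sum_i\sum_{j\le\alpha_i}(w_i^+-q_j)+\sum_i\sum_{j\le\beta_i}(w_i^--q_j).$$
The term $w_i^\pm-q_j$ is positive for $j\le\lambda_i^\pm$ and negative afterwards. So $\pi^*=(\lambda^+,\lambda^-)$ is the unique maximizer. For large $K$, the sign of $\langle u(P),v(Q)\rangle$ is therefore $\sigma_{\pi^*}$, simultaneously for the finitely many pairs.

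With $m=\lfloor2/\gamma\rfloor+1$ we have $2/m<\gamma$, so (2) and (3) give faithfulness. The dimension is $\binom{2m}{m}^2\le16^m\le2^{8/\gamma+4}$.

*Second bound.* We use the standard dyadic decomposition of a comparison. Take $m=\lceil4/\gamma\rceil$. The population has at most $3mn$ values $q_j$ and $w_i^\pm$. Encode their ranks with $\ell=\lceil\log_2(3mn)\rceil$ bits.

For $\iota\in\{0,1\}$, let $e^\iota(y)$ be the indicator vector of the binary strings $\omega$ such that $\omega\iota$ is a prefix of the code of $y$. Then $\|e^\iota(y)\|\le\sqrt\ell$ and $\langle e^1(w),e^0(q)\rangle=\mathbb 1\{q<w\}$. The vectors
$$U(P)=\Big(\frac1m\sum_i\big(e^1(w_i^+)-e^1(w_i^-)\big),\ -\frac12\Big),\qquad V(Q)=\Big(\frac1m\sum_je^0(q_j),\ 1\Big)$$
have norm at most $3\sqrt\ell$. By (3), their inner product is $s(P^m,Q^m)-\frac12$.

The Johnson–Lindenstrauss lemma maps any $2n$ vectors of norm at most one into dimension $O(\tau^{-2}\log n)$, changing inner products by at most $\tau$. Rescale and take $\tau=\gamma/(36\ell)$. Together with (2), the total error is at most $\gamma/4+\gamma/2<\gamma$. The dimension is $O(\gamma^{-2}\ell^2\log n)$. ∎

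### A.2 Proof of Proposition 4.2

We use the following result.

**Theorem A.1 (Forster, 2002).** Let $v_1,\dots,v_J\in\mathbb R^r$, where $J\ge r$ and every $r$ of the vectors are linearly independent. There is an invertible matrix $A$ such that the unit vectors $\bar v_j=Av_j/\|Av_j\|$ satisfy $\frac1J\sum_j\bar v_j\bar v_j^\top=I_r/r$.

Let $G=[N]^k$, and let $F:G\times G\to\{+1,-1,*\}$. Vectors $u_a,v_b$ *realize* $F$ if $F(a,b)\langle u_a,v_b\rangle>0$ whenever $F(a,b)\ne*$.

**Definition A.2 (Two-Sided Pair).** A pair $(a,b)$ is *two-sided* if, for each sign $\sigma\in\{\pm1\}$, there is $z\in\{-1,0,1\}^k$ such that $F(a+jz,b)=\sigma$ for all integers $j\ge1$ with $a+jz\in G$.

A *box* is a choice of $l_i<h_i$ in $[N]$ for each $i\in[k]$. For $S\subseteq[k]$, define opposite corners $a^S,b^S$ by
$$(a_i^S,b_i^S)=\begin{cases}(l_i,h_i),&i\in S,\\(h_i,l_i),&i\notin S.\end{cases}$$

**Lemma A.3 (Ties Force a Diagonal).** Suppose $F$ is realized in $\mathbb R^r$ and
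$$N\ge N_0(k,r):=\big\lceil8rk\,6^k(20r^{3/2})^r\big\rceil.$$
Then there are a box and a family $\mathcal A$ of at least $2^k/(2r)$ subsets of $[k]$ with the following property. If $\mathcal B\subseteq\mathcal A$ and $(a^S,b^{S'})$ is two-sided for all distinct $S,S'\in\mathcal B$, then $|\mathcal B|\le r$.

*Proof.* **Normalization.** The constraints are finitely many strict inequalities. After a small perturbation, all $u_a$ are nonzero and the $v_b$ satisfy the hypothesis of Theorem A.1. Replace $v_b$ by $Av_b$ and $u_a$ by $A^{-\top}u_a$, and normalize all vectors to length one. Signs are unchanged. The matrix $M(a,b)=\langle u_a,v_b\rangle$ has rank at most $r$, and
$$|M(a,b)|\le1,\qquad\frac1{|G|}\sum_{b\in G}M(a,b)^2=\frac1r\quad\text{for every }a.\tag{4}$$

**Small entries.** Put $\delta=1/(4r^{3/2})$. A maximal $\delta/2$-separated subset of the unit sphere has at most $(1+4/\delta)^r\le L:=(20r^{3/2})^r$ points. So the sphere can be partitioned into at most $L$ cells of diameter at most $\delta$. Color $a$ by the cell containing $u_a$.

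Call $a$ *good* if, for every $z\in\{-1,0,1\}^k$, some point $a+jz\in G$ with $j\ge1$ has the same color as $a$. The condition is automatic for $z=0$.

For $z\ne0$, split $G$ into maximal progressions with step $z$. The last point of each progression lies on one of at most $k$ faces of $G$, so there are at most $kN^{k-1}$ progressions. In each, only the last point of each color fails the condition. The fraction of points that are not good is therefore at most $3^kkL/N$.

If $a$ is good and $(a,b)$ is two-sided, there are $a^+,a^-$ of the same color as $a$ with $M(a^+,b)>0>M(a^-,b)$. Both values are within $\delta$ of $M(a,b)$. Hence
$$|M(a,b)|<\delta.\tag{5}$$

**Large entries.** Draw $\xi^0,\xi^1$ independently and uniformly from $G$. For $\omega\in\{0,1\}^k$, put $\xi^\omega=(\xi_i^{\omega_i})_{i\le k}$. Each pair $(\xi^\omega,\xi^{1-\omega})$ is uniform on $G\times G$. By (4),
$$Z=2^{-k}\sum_\omega M(\xi^\omega,\xi^{1-\omega})^2$$
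satisfies $0\le Z\le1$ and $\mathbb EZ=1/r$.

Let $\mathcal E$ be the event that $\xi_i^0\ne\xi_i^1$ for all $i$ and that all $2^k$ points $\xi^\omega$ are good. Then
$$\mathbb P(\mathcal E^c)\le\frac kN+\frac{6^kkL}{N}\le\frac1{4r}.$$
Thus $\mathbb E[Z\mathbb 1_{\mathcal E}]\ge3/(4r)$, and some outcome in $\mathcal E$ has $Z\ge3/(4r)$. Fix it, and let $l_i<h_i$ be the two values $\xi_i^0,\xi_i^1$. The pairs $(\xi^\omega,\xi^{1-\omega})$ are exactly the pairs $(a^S,b^S)$. Define
$$\mathcal A=\{S:M(a^S,b^S)^2\ge1/(4r)\}.$$
Since $Z\le2^{-k}|\mathcal A|+1/(4r)$, we get $|\mathcal A|\ge2^k/(2r)$.

**Rank.** Suppose a family $\mathcal B$ as in the statement has $r+1$ members, and consider the matrix $(M(a^S,b^{S'}))_{S,S'\in\mathcal B}$. Its diagonal entries have absolute value at least $1/(2\sqrt r)$. By (5), the absolute values of the other entries in each row sum to less than $r\delta=1/(4\sqrt r)$. The matrix is strictly diagonally dominant, so it has rank $r+1$. This is a contradiction. ∎

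**Lemma A.4 (Separated Subfamily).** Suppose $8r^2\le e^{k/32}$ and $|\mathcal A|\ge2^k/(2r)$. Then $\mathcal A$ contains $r+1$ sets with sizes in $[3k/8,5k/8]$ and pairwise symmetric differences larger than $3k/8$.

*Proof.* By Hoeffding's inequality, a Hamming ball of radius $3k/8$ contains at most $2^ke^{-k/32}\le2^k/(8r^2)$ sets. Remove from $\mathcal A$ the balls around $\emptyset$ and $[k]$. At least $2^k/(4r)$ sets remain. Repeatedly select a remaining set and remove the ball around it. This selects at least $2r\ge r+1$ sets. ∎

We now prove the proposition. For each class we choose $k$ and construct $2N^k$ individuals, with laws $P_a,Q_b$ for $a,b\in G$. Let $F(a,b)$ be the sign of $s(P_a,Q_b)-\frac12$ when its absolute value is at least $\gamma$, and $*$ otherwise.

We check that, in any box, $(a^S,b^{S'})$ is two-sided for distinct $S,S'$ as in Lemma A.4. Put $I=S\triangle S'$. Note that $a_i^S=b_i^{S'}$ exactly for $i\in I$, and $a_i^S<b_i^{S'}$ exactly for $i\in S\cap S'$.

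*Class 1.* Let $k=\lfloor1/(16\gamma)\rfloor$ and $y(i,j)=((i-1)N+j)/(kN)\in(0,1]$. Let $P_a$ be uniform on the $k$ points $1+y(i,a_i)$, and let $Q_b$ be uniform on the $k$ points $y(i,b_i)$.

For $y,y'\in(0,1]$, we have $|1+y-y'|\le1$ exactly when $y\le y'$. With $H(a,b)=\#\{i:a_i\le b_i\}$, this gives
$$s(P_a,Q_b)=\frac{\binom k2+H(a,b)}{k^2}=\frac12+\frac{H(a,b)-k/2}{k^2}.$$
For every $j\ge1$,
$$H(a^S+j\mathbb 1_I,\,b^{S'})=|S\cap S'|=\frac{|S|+|S'|-|I|}{2}\le\frac{7k}{16},$$
$$H(a^S-j\mathbb 1_I,\,b^{S'})=|S\cup S'|=\frac{|S|+|S'|+|I|}{2}\ge\frac{9k}{16}.$$
Since $1/(16k)\ge\gamma$, the directions $\mathbb 1_I$ and $-\mathbb 1_I$ give $F=-1$ and $F=+1$, respectively.

*Class 2.* Let $k=\lfloor1/(64\gamma)\rfloor$ and $\theta=\sqrt{1/2-\gamma}$. Write $\rho_y$ for the translate of $\rho$ by $y$, and put
$$P_a=Q_a=\theta\rho_0+\frac{1-\theta}{k}\sum_{i=1}^k\rho_{3((i-1)N+a_i)}.$$
Two draws are within distance one exactly when they come from the same translate. Therefore
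$$s(P_a,Q_b)=\frac12-\gamma+\frac{(1-\theta)^2}{k^2}\,\#\{i:a_i=b_i\}.$$
The direction $\mathbb 1_I$ removes all ties and gives $F=-1$. The direction $0$ keeps more than $3k/8$ ties. Since $(1-\theta)^2\ge1/12$, the last term is then at least $1/(32k)\ge2\gamma$, which gives $F=+1$.

Lemmas A.3 and A.4 now show that, in either class, some population of size $n$ has no faithful embedding in $\mathbb R^r$ whenever
$$8r^2\le e^{k/32}\qquad\text{and}\qquad n\ge2N_0(k,r)^k.\tag{6}$$
Here we pad the population with copies if necessary.

Under the first condition, $\log r\le k$, so $\log(2N_0(k,r)^k)\le Ck^2r$. Any dimension $r$ that suffices for all populations of size $n$ must violate one condition in (6). Hence
$$r\ge\min\Big\{\frac{e^{k/64}}{\sqrt8},\ \frac{\log n}{Ck^2}\Big\}.$$
Since $k=\Theta(1/\gamma)$, the proposition follows. ∎

### A.3 Proof of Proposition 3.1

**Lemma A.5 (Arbitrary Signs at Small Margin).** For every $m\ge1$, there are laws $Q_1,\dots,Q_m$ and $P_\sigma$, $\sigma\in\{\pm1\}^m$, such that $s(P_\sigma,Q_l)=\frac12+\frac{\sigma_l}{2m}$.

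*Proof.* Let $y_l=l/(m+1)$ and $\zeta=1/(4(m+1))$. Let $Q_l$ be the point mass at $y_l$, and let $P_\sigma$ be uniform on the $2m$ points $y_j\pm(1-\sigma_j\zeta)$. For $j\ne l$, exactly one of the two points with index $j$ is within distance one of $y_l$. For $j=l$, both are if $\sigma_l=1$, and neither is otherwise. The total count is $m+\sigma_l$. ∎

The upper bounds in Proposition 3.1 follow from Proposition 4.1, because $\log(n/\gamma)\le2\log n$ when $n\ge1/\gamma$.

For the explicit lower bound, use Class 1 in (6) and let $n\to\infty$. This gives $8D(\gamma)^2>e^{k/32}$ with $k\ge1/(16\gamma)-1$. The claim follows since $e^{-1/64}/\sqrt8>1/3$.

For finite $n$, we use the theorem of Alon et al. (1985) that, for each $m$, some $m\times m$ sign matrix is not the sign pattern of any real matrix of rank below $cm$. Apply Lemma A.5 to its rows, with $m=\lfloor1/(2\gamma)\rfloor$. This uses $2m\le n$ individuals and gives $D(n,\gamma)\ge c/\gamma$. Multiplying the cube of this bound by Proposition 4.2 yields
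$$D(n,\gamma)^4\ge c\min\{e^{c/\gamma},\ \gamma^{-1}\log n\}.$$
Take logarithms, and choose $\gamma_0$ small enough to absorb the additive constant. ∎

### A.4 Proof of Proposition 5.1

*Upper bound.* Let $m=\lceil4/\gamma\rceil$. Take the quantiles of the marginal law of $Y$ at levels $1/m,\dots,(m-1)/m$. These points and the open intervals they delimit partition $\mathbb R$ into at most $2m-1$ pieces. Each open piece has probability at most $1/m$. Choose a point $y_I$ in each piece $I$, and define
$$u_I(x)=P_x([y_I-1,y_I+1])-\tfrac12,\qquad v_I(x')=P_{x'}(I).$$
Then $\hat s=\frac12+\langle u(x),v(x')\rangle$ is the label probability after $Y'$ is rounded to the chosen point of its piece.

Given $Y$, the label is nonconstant in $Y'$ on at most two pieces, and these are open intervals. Rounding thus changes the label with probability at most $2/m$, so $\mathbb E|s-\hat s|\le2/m$. Wherever the classifier disagrees with $g^*$, we have $|s-\frac12|\le|s-\hat s|$. The excess risk is at most $4/m\le\gamma$, and $2m-1\le8/\gamma+1$.

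*Lower bound.* Use Lemma A.5 with $m=\lfloor1/(33\gamma)\rfloor\ge100$. Spread half of the population uniformly over the $P_\sigma$ and half over the $Q_l$. Suppose $1\le r\le m/100$.

Homogeneous halfspaces in $\mathbb R^r$ have VC dimension $r$. By Sauer's lemma, the number of prediction patterns on $Q_1,\dots,Q_m$ is at most
$$(em/r)^r\le(100e)^{m/100}\le e^{0.06m}.$$
By Hoeffding's inequality, each pattern is within Hamming distance $m/4$ of at most an $e^{-m/8}$ fraction of the vectors $\sigma$. So at least half of the $\sigma$ incur more than $m/4$ errors.

Ordered pairs of the form $(P_\sigma,Q_l)$ have total probability $1/4$, and each error has weight $1/m$. The excess risk is at least $\frac14\cdot\frac18\cdot\frac1m>\gamma$. ∎

### A.5 Proof of Propositions 5.2 and 5.3

*Proof of Proposition 5.2.* The similarities are $1/3$ within a type and $5/9$ across types. So distances must exceed $R$ within a type and be at most $R$ across types.

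For a probability vector $\alpha$ on the embedded points, let $\mu_\alpha$ be its mean and $V_\alpha=\sum_i\alpha_i\|\phi_i-\mu_\alpha\|^2$. Then
$$\sum_{i,j}\alpha_i\beta_j\|\phi_i-\phi_j\|^2=V_\alpha+V_\beta+\|\mu_\alpha-\mu_\beta\|^2.\tag{7}$$
Suppose the dimension is at most $h-2$. The $h$ points of each type are then affinely dependent, so they carry two probability vectors with disjoint supports and equal means. By (7), one of these has $V>R^2/2$. Apply (7) to one such vector from each type. The right side exceeds $R^2$ and the left side does not, a contradiction. ∎

*Proof of Proposition 5.3.* The function $\psi(y)=Q([y-1,y+1])$ is upper semicontinuous and vanishes at infinity. It attains its maximum $\psi^*$ at some $y^*$, and $\psi^*\ge s(P,Q)>1/2$. Hence every median of $Q$ lies in $[y^*-1,y^*+1]$.

Suppose a median $\mu$ of $P$ exceeds $y^*+2$. Then $p=P([\mu,\infty))\ge1/2$. For $y\ge\mu$, the windows around $y$ and $y^*$ are disjoint, so $\psi(y)\le1-\psi^*$. Thus
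$$s(P,Q)=\int\psi\,dP\le p(1-\psi^*)+(1-p)\psi^*\le\tfrac12,$$
a contradiction. The case $\mu<y^*-2$ is symmetric, so the medians differ by at most 3.

For sharpness, $P=0.6\,\delta_0+0.4\,\delta_2$ and $Q=0.4\,\delta_1+0.6\,\delta_3$ have similarity $0.64$ and unique medians 0 and 3. Finally, for $y>1$, the laws $\delta_0$ and $0.9\,\delta_0+0.1\,\delta_y$ have similarity $0.9$, while their means differ by $y/10$. ∎
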